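# THE LEARNABILITY OF DETERMINISTIC FINITE-MEMORY AUTOMATA WITH UNKNOWN CONSTANTS AND UNBOUNDED HISTORY VIA QUERIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sakamoto (1998) gave a learning algorithm, using membership and equivalence queries, for deterministic finite-memory automata whose registers are initially blank. He left the case of arbitrary initial assignments open. We solve this problem. For a target with $n$ states and $k$ registers, of which $d$ can be overwritten, our algorithm runs in time polynomial in $n$, $k$, $d^d$ and the counterexample length $m$. It is told nothing about the initial assignment, and its output has the least possible number of registers. We then go beyond finite memory and let the target test whether a letter has occurred anywhere earlier in the input. This class contains the deterministic fresh-register automata. We show that it is exactly learnable in time polynomial in $n$, $k^k$ and $m$, again with an unknown initial assignment.

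## 1. Introduction

Angluin (1987) showed that deterministic finite automata (DFAs) are learnable in polynomial time from membership and equivalence queries. Sakamoto (1998) carried this model over to infinite alphabets. His targets were the deterministic finite-memory automata (DFMAs) of Kaminski and Francez (1994), restricted to be *simple*, that is, to start with blank registers. His time bound is polynomial in the counterexample length $m$ and in the size of the minimum DFA for the target over $m$ letters. With $k$ registers, that size can be of order $m^k$. His main open question concerned general DFMAs, whose initial assignments may single out letters unknown to the learner.

Much has been done since under the name of register automata. Howar et al. (2012), Cassel et al. (2016), Dierl et al. (2024) and Fiterău-Broştean et al. (2026) developed practical learners, in which testing one suffix may take exponentially many queries in its length. Moerman et al. (2017) extended Angluin's algorithm to nominal automata. The version of Fujinami (2026) uses a number of equivalence queries proportional to the number of orbits times the dimension, and factorially many membership queries. Zhou (2024) bounded the number of queries without bounding the time. Balachander et al. (2025) obtained polynomial time with a third oracle, which reveals the letters that must be remembered. As far as we know, these results all require the language to be closed under permutations of the alphabet, apart from constants supplied in advance.

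A second restriction lies in the model itself: a DFMA cannot distinguish a letter it has forgotten from one it has never seen. The fresh-register automata of Tzevelekos (2011) add a test for the latter, and Murawski et al. (2018) gave an efficient equivalence test for the deterministic ones. Bollig et al. (2014) learn session automata, which have the new test but give up the old one, and so cannot accept the set of all strings. Aarts et al. (2015) learn machines that generate fresh outputs. We know of no efficient learner for automata that apply both tests to their input, even with a fixed number of registers.

We remove both restrictions. Since any effectively enumerable class can be identified by trying its members in turn, the content of the results is in the bounds.

* **All DFMAs** are learnable in time polynomial in $n$, $k$, $d^d$ and $m$, where $d$ counts the registers that can be overwritten (Theorem 3.6). The hypotheses are DFMAs, and the final one has the least possible number of registers. For simple targets, the DFA over $m$ letters in Sakamoto's bound is replaced by the DFA over $k+2$ letters.
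* **DFMAs with history**, which include deterministic fresh-register automata, are learnable in time polynomial in $n$, $k^k$ and $m$ (Theorem 4.6).

In both results the degree of the polynomial is an absolute constant, and the learner knows no parameter of the target. We do not improve Fujinami's count of equivalence queries for permutation-closed languages.

Several of our tools are borrowed. We use the discrimination trees of Kearns and Vazirani (1994), the counterexample search of Rivest and Schapire (1993), and Sakamoto's idea of reading a DFA as a DFMA. Finding the letters to be remembered by renaming them in a counterexample goes back to Howar et al. (2012) and Aarts et al. (2012). Murawski et al. (2015) separate small from large histories in deciding bisimilarity. Renaming into a pool of $2k+1$ letters is familiar for register automata; see Quaas and Shirmohammadi (2017). Our contribution is to use majority votes over renamings to cancel the effect of letters that the target holds without the learner's knowledge, and to thin counterexamples so that a finite history has enough letters for such votes.

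Section 2 gives the definitions. Section 3 treats DFMAs, and Section 4 treats DFMAs with history. Section 5 lists open problems.

## 2. Preliminaries

Let $\Omega=\{a_0,a_1,\dots\}$ be an infinite alphabet, and let $\sharp\notin\Omega$ be the blank. For a string $w$, let $[w]$ be the set of letters of $\Omega$ occurring in it. For a language $L$, put $L(w)=1$ if $w\in L$ and $L(w)=0$ otherwise. The *residual* of $s$ is $s^{-1}L=\{v\mid sv\in L\}$. The transposition of $a$ and $b$ is written $(a\,b)$, and $(a\,a)$ is the identity. Permutations act letter by letter and fix $\sharp$. An *assignment* is a string over $\Omega\cup\{\sharp\}$ in which no letter of $\Omega$ is repeated. Its positions are called *registers*.

**DEFINITION 2.1.** (Kaminski and Francez (1994)) A *DFMA* is a tuple $A=\langle Q,q_0,u,\varrho,\delta,F\rangle$. Here $Q$ is a finite set of states, $q_0\in Q$, $F\subseteq Q$, $u$ is an assignment of length $k\ge1$, $\varrho:Q\to\{1,\dots,k\}$, and $\delta:Q\times\{1,\dots,k\}\to Q$.

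The automaton starts in the configuration $(q_0,u)$. Suppose it reads $a$ in configuration $(q,r)$. If $a=r[i]$, it moves to $(\delta(q,i),r)$. If $a\notin[r]$, it writes $a$ into register $\varrho(q)$ and enters state $\delta(q,\varrho(q))$. It accepts if its last state is in $F$. The registers in $\varrho(Q)$ are *writable*. The DFMA is *simple* if $u=\sharp^k$.

**DEFINITION 2.2.** Let $r$ be an assignment and $H\supseteq[r]$ a finite set of letters. The *kind* of $a$ with respect to $(r,H)$ is $i$ if $a=r[i]$, *old* if $a\in H\setminus[r]$, and *new* if $a\notin H$.

A *DFMA with history* has $Q,q_0,u,F$ as above, and one transition for each state and kind. A transition names the next state and an update. The update makes each register blank, or gives it the previous content of a specified register, or, for the kinds old and new only, gives it the input letter. No source is used twice. Configurations are triples $(q,r,H)$, and the initial one is $(q_0,u,[u])$. On reading $a$, the automaton takes the transition for the kind of $a$ and adds $a$ to $H$.

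A DFMA is a special case in which old and new letters are treated alike. A deterministic fresh-register automaton, completed with a rejecting sink, is another special case. Positive tests for old letters occur in the history-register automata of Grigore and Tzevelekos (2016). The strings without repeated letters are accepted by a two-state DFMA with history, but by no finite-memory automaton (Kaminski and Francez (1994)).

The *pattern* of $v$ with respect to $(r,H)$ records which positions of $v$ carry equal letters, and the kind of each letter with respect to this fixed pair.

**PROPOSITION 2.3.** *In a DFMA with history, the current state and the pattern of $av$ determine the next state and the pattern of $v$ in the next configuration. Hence acceptance from a configuration depends only on the state and the pattern of the input.*

PROOF. The kind of $a$ selects the transition. The next kind of a letter $x$ is determined by that transition, the present kind of $x$, and whether $x=a$. The second claim follows by induction. □

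In particular, for any permutation $\pi$, a configuration $\gamma$ accepts $v$ iff $\pi\gamma$ accepts $\pi v$.

For a language $L$, write $a\sim_L b$ if $(a\,b)L=L$. This is an equivalence relation, since $(a\,b)(b\,x)(a\,b)=(a\,x)$ for distinct $a,b,x$. If a DFMA with initial assignment $u$ accepts $L$, all letters outside $[u]$ are equivalent. We call the letters outside the unique infinite class the *constants* of $L$. They form its least support in the terminology of Bojańczyk et al. (2014), and they occur in the initial assignment of every DFMA for $L$.

Theorem 3.13 of Sakamoto (1998) states that simple DFMAs with $k$ registers are equivalent if they agree over $k$ letters. This needs a correction. Take two automata that store the first two distinct letters, and on the next letter enter an accepting sink for register 1 and a rejecting sink for register 2. Let them differ only in the value of $\varrho$ at that step. They agree over any two letters, but disagree on $a_0a_1a_2$. Two additional letters repair the statement.

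**PROPOSITION 2.4.** *Let $\gamma,\gamma'$ be configurations of DFMAs with at most $k$ registers. Let $\Delta$ be a finite alphabet of at least $k+2$ letters, containing every letter stored in either configuration and some letter stored in neither. If $\gamma$ and $\gamma'$ agree on $\Delta^*$, they agree on $\Omega^*$.*

PROOF. For a configuration $\gamma$ over $\Delta$, let $K(\gamma)$ be the set of strings in $\Delta^*$ that it accepts. Let $O(\gamma)$ be the set of letters of $\Delta$ that it does not store. Then $|O(\gamma)|\ge2$, and $O(\gamma)$ lies in one class of $\sim_{K(\gamma)}$. Call a pair *good* if $K(\gamma)=K(\gamma')=K$ and $O(\gamma)\cup O(\gamma')$ lies in one class of $\sim_K$. The given pair is good.

Reading $a\in\Delta$ preserves goodness. Indeed, choose $b\in O(\gamma)\setminus\{a\}$ and $b'\in O(\gamma')\setminus\{a\}$. These letters remain unstored in the respective successors, and $(b\,b')$ preserves $a^{-1}K$.

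We show by induction on $\ell$ that every good pair agrees on $\Omega^\ell$. The case $\ell=0$ is clear. For $\ell>0$, suppose first that some $b$ lies in $O(\gamma)\cap O(\gamma')$, and consider a string $av$. If $a\notin\Delta$, apply $(a\,b)$, which fixes both configurations. So we may assume $a\in\Delta$, and the induction hypothesis applies to the successors.

If $O(\gamma)$ and $O(\gamma')$ are disjoint, take $b\in O(\gamma)$ and distinct $b',b''\in O(\gamma')$. Put $\gamma''=(b\,b')\gamma'$. The pairs $(\gamma,\gamma'')$ and $(\gamma'',\gamma')$ are good and have the common unstored letters $b$ and $b''$, respectively. The first case applies to both. □

A *membership query* returns $L(w)$ for the target language $L$. An *equivalence query* either confirms a hypothesis, which ends the learning, or returns an arbitrary string on which it is wrong. Throughout, $m\ge2$ bounds the lengths of these counterexamples. Copying or comparing a letter costs one step.

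A *discrimination tree* is a binary tree with two-valued tests at its inner nodes. An object is *sifted* by following its test results from the root to a leaf. Each leaf is labelled by an object that sifts to it. If $x$ sifts to the leaf $y$ and a test $e$ separates $x$ from $y$, we can *split* that leaf into a node $e$ with leaves $x$ and $y$. Any two leaves differ on the test at their lowest common ancestor.

## 3. Learnability of DFMAs

In this section the target $A$ has $n$ states, initial assignment $u$, and $k$ registers, of which $d$ are writable. Its language $L$ has $c\le k$ constants. Let $Z$ be the set of letters in its non-writable registers.

### 3.1. The procedure $\mathcal{TRY}$ and its correctness

The procedure receives an alphabet $\Sigma=\{b_1,\dots,b_t\}$ and a number $\theta$, which is a guessed upper bound on $c$. It keeps a discrimination tree whose leaves are strings in $\Sigma^*$. Its tests are strings $v\in\Omega^*$, and the result of $v$ on $s$ is $L(sv)$. At each leaf, some letters of $\Sigma$ may be *struck out*. Let $\mathrm{next}(s,b)$ be the leaf to which $sb$ sifts.

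The hypothesis $B$ has the leaves as states, initial state $\varepsilon$, and initial assignment $\beta=b_1\cdots b_t$. A leaf $s$ is final iff $s\in L$. Its transition for register $i$ leads to $\mathrm{next}(s,b_i)$, and $\varrho_B(s)$ is the index of the first letter not struck out at $s$.

**LEMMA 3.1.** *From a counterexample to $B$, using $O(\log m)$ membership queries, we can find a leaf $s$, a letter $a$ and a string $v$ such that*
$$L(sav)\ne L(\mathrm{next}(s,b)\,v').$$
*Here $b=a$ if $a\in\Sigma$, $b=b_{\varrho_B(s)}$ otherwise, and $v'=(a\,b)v$.*

PROOF. On reading $a$ in $(s,\beta)$, the hypothesis moves to $(\mathrm{next}(s,b),(a\,b)\beta)$. Hence it accepts $av$ from $(s,\beta)$ iff it accepts $v'$ from $(\mathrm{next}(s,b),\beta)$.

Let $w$ be the counterexample. Starting with $(s_0,v_0)=(\varepsilon,w)$, iterate the step $(s,av)\mapsto(\mathrm{next}(s,b),v')$ to obtain pairs $(s_j,v_j)$ for $0\le j\le|w|$. The value $L(s_jv_j)$ is $L(w)$ for $j=0$, and it is the answer of $B$ on $w$ for $j=|w|$. These differ, so binary search finds two consecutive values that differ. □

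```
Input: Σ and θ
Start with the single leaf ε and nothing struck out.
Repeat
  Ask an equivalence query for B; obtain s, a, b, v, v' by Lemma 3.1.
  If L(s b v') ≠ L(next(s,b) v') then
    Split next(s,b) by the test v', with new leaf sb.
  Else
    Let Y consist of a and 2θ letters outside Σ ∪ [av].
    For y in Y, let g(y) = 1 if L((a y)(s a v)) ≠ L((a y)(s b v')),
      and g(y) = 0 otherwise.
    If most values of g are 0, return "constant a".
    Strike out b at s.
    If all of Σ is struck out at s, return "too small".
```
Figure 1: Procedure $\mathcal{TRY}$

In the Else branch we have $L(sav)\ne L(sbv')$. Thus $a\notin\Sigma$ and $g(a)=1$.

**DEFINITION 3.2.** A letter $b$ is *free* at $s$ if, for all but finitely many letters $y$, we have $L(syx)=L(sb\,(y\,b)x)$ for every $x\in\Omega^*$.

**LEMMA 3.3.** *If $\theta\ge c$, then any letter returned by $\mathcal{TRY}$ is a constant outside $\Sigma$, and no letter is struck out at a leaf where it is free.*

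PROOF. The definition of $g(y)$ makes sense for $y=a$ and for every $y\notin\Sigma\cup[av]$. Suppose that two such letters $y,y'$ are not constants. Then $(y\,y')$ preserves $L$ and maps the two strings for $y$ to the two strings for $y'$. So $g$ has a single value $g^*$ on non-constants, and $g^*$ is the majority value on $Y$.

If $g^*=0$, then $a$ is a constant, because $g(a)=1$. Suppose $g^*=1$. With $x=(a\,y)v$, the two strings for $y$ are $syx$ and $sb\,(y\,b)x$. Their membership differs for infinitely many $y$, so $b$ is not free at $s$. □

**LEMMA 3.4.** *If $|\Sigma|\ge k$ or $|\Sigma\setminus Z|\ge d$, then at every string $s$ some letter of $\Sigma$ is free.*

PROOF. Let $(q,r)$ be the configuration of $A$ after $s$. If some $b\in\Sigma$ is not in $[r]$, then $(y\,b)$ fixes $(q,r)$ for every $y\notin[r]$, so $b$ is free.

Otherwise $\Sigma\subseteq[r]$, and either assumption forces every writable register to hold a letter of $\Sigma$. Take $b=r[\varrho(q)]$. For $y\notin[r]$, the configuration after $sy$ is the image under $(y\,b)$ of the configuration after $sb$. Again $b$ is free. □

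### 3.2. The algorithm $\mathcal{CONST}$ and its correctness

```
For θ = 1, 2, 4, ... run the following phase,
abandoning it after θ unsuccessful equivalence queries.
  Let D := ∅ and Σ := {a_0}.
  Repeat
    Call TRY(Σ, θ).
    On "constant a", let D := D ∪ {a} and Σ := D.
    On "too small", add one more letter to Σ.
```
Figure 2: Algorithm $\mathcal{CONST}$

Let $\Delta$ consist of $[u]$ and $k+2$ further letters. Let $N$ be the smaller of $n(d+1)^d$ and the number of states of the minimum DFA for $L\cap\Delta^*$. Put
$$R=(c+1)k^2N.$$

**LEMMA 3.5.** *In a phase with $\theta\ge c$, we always have $|\Sigma|\le k$, and every tree has at most $N$ leaves. If $\theta\ge R$, the phase succeeds.*

PROOF. We claim that $|\Sigma|\le k$ and $|\Sigma\setminus Z|\le d$ throughout the phase. This holds initially. It holds after $\Sigma:=D$, since $D\subseteq[u]$ by Lemma 3.3. By Lemmas 3.3 and 3.4, "too small" is returned only when both inequalities are strict. The claim follows.

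Distinct leaves have distinct residuals. After a string in $\Sigma^*$, each writable register of $A$ holds its initial content or a letter of $\Sigma\setminus Z$. This allows at most $n(d+1)^d$ residuals. Moreover, a permutation fixing $[u]$ pointwise maps $\Sigma$ into $\Delta$, and its image misses some letter of $\Delta\setminus[u]$. By Proposition 2.4, the residuals of the permuted leaves remain distinct on $\Delta^*$. Hence there are at most $N$ leaves.

In one call of $\mathcal{TRY}$, each equivalence query except the last causes either a split or a strike that leaves some letter available. So the call asks at most $(N-1)+N(t-1)+1\le kN$ equivalence queries. At most $c$ calls return a constant, and between these $|\Sigma|$ increases with every call. There are therefore at most $(c+1)k$ calls and $R$ equivalence queries. Since $R\ge c$, the last assertion follows. □

**THEOREM 3.6.** *The algorithm $\mathcal{CONST}$ exactly learns every DFMA with fewer than $4R$ equivalence queries and $O(R^2+R\log m)$ membership queries, where*
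$$R\le(c+1)\,k^2\,n\,(d+1)^d.$$
*Its running time is polynomial in $R$ and $m$. Its output has the least number of registers among all DFMAs for $L$. If the target is known to be simple, the same holds with simple hypotheses.*

PROOF. By Lemma 3.5, the algorithm halts in a phase with $\theta<2R$. This bounds the number of equivalence queries.

Each counterexample costs $O(\log m)$ membership queries for Lemma 3.1 and $O(\theta)$ for the vote. With $S$ leaves, updating the transitions after a split costs $O(tS)$ more: one query for each transition into the split leaf, and $t$ new sifts. If $\theta\ge c$, then $tS\le kN\le R$. If $\theta<c$, then $t,S\le\theta+1\le k$, so again $tS\le R$. This gives the bound on membership queries. Leaves have length less than $S$, and tests have length at most $m$, so the time is polynomial.

Suppose the algorithm succeeds in phase $\theta$ with alphabet $\Sigma$. Within a phase, $|\Sigma|$ starts at 1 and grows by at most one per counterexample, so $|\Sigma|\le\theta$. The output accepts $L$, so its initial assignment contains every constant. Hence $c\le\theta$, and Lemma 3.5 gives $|\Sigma|\le k$. This argument applies with any DFMA for $L$ in the role of $A$, which proves minimality.

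For a simple target, replace each hypothesis $B$ by a simple DFMA $B'$ with $t$ registers and states $(s,j)$, where $0\le j\le t$. It starts in $(\varepsilon,0)$. In state $(s,j)$ it writes into register $j+1$ if $j<t$, and into register $\varrho_B(s)$ otherwise. Its transition for register $i$ leads to $(\mathrm{next}(s,b_i),\max(i,j))$, and $(s,j)$ is final iff $s$ is.

Given $w$, let $\sigma$ be a permutation sending its first distinct letters, up to $t$ of them, to $b_1,b_2,\dots$ in order. Then $B'$ accepts $w$ iff $B$ accepts $\sigma w$. Since $L(\sigma w)=L(w)$, a counterexample $w$ to $B'$ gives the counterexample $\sigma w$ to $B$. As $c=0$, Lemma 3.5 applies in every phase, and the conclusions follow as before. □

The next proposition shows that, with unknown constants, a logarithmic dependence on $m$ cannot be avoided.

**PROPOSITION 3.7.** *Let $c\ge1$ and $m\ge2c$. Every deterministic learner, whatever its hypotheses, can be forced to ask at least $\frac c2\log_2\lfloor m/c\rfloor$ queries while receiving only counterexamples of length at most $m$. The target has $c+1$ states and $c+1$ registers, only one of them writable.*

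PROOF. Take disjoint sets $\Omega_1,\dots,\Omega_c$ of $\lfloor m/c\rfloor$ letters each. For $x\in\Omega_1\times\dots\times\Omega_c$, let $L_x$ consist of the strings containing $x_1\cdots x_c$ as a subsequence. It is accepted by a DFMA of the stated form with initial assignment $x_1\cdots x_c\sharp$.

Let $V$ be the set of tuples consistent with the answers so far, and suppose $|V|\ge2$. The teacher answers a membership query with the majority of $V$.

For an equivalence query, it lists $\Omega_1,\dots,\Omega_c$ in order, obtaining a string accepted for all of $V$. It then deletes, one at a time, the letters that occur in at most half of the tuples of $V$. Each deletion lowers the accepting fraction by at most $1/2$. At the end at most one letter of each $\Omega_i$ remains, so the fraction is at most $1/2$. Some intermediate string therefore has accepting fraction in $[1/4,3/4]$. The teacher returns it and keeps the tuples that disagree with the hypothesis on it.

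Each answer keeps at least a quarter of $V$, and initially $|V|=\lfloor m/c\rfloor^c$. □

## 4. Learnability of DFMAs with history

Now let the target $A$ be a DFMA with history, with $n$ states, $k$ registers and language $L$. Let $U$ be the set of letters in its initial assignment. Its configuration after $s$ is written $(q_s,r_s,U\cup[s])$.

The method of Lemma 3.1 no longer applies directly. It replaces a prefix of a counterexample by a leaf, but the rest of the counterexample may use more old letters than that leaf contains. Further, the learner cannot make up old letters, and it does not know which of the available ones the target has stored.

Until Theorem 4.6 we assume that $k$ is known, and we put
$$p=4k+1,\qquad T=(p+1)^2.$$
The learner keeps a set $D\subseteq U$, initially empty. Let $H(s)=D\cup[s]$. Call $s$ *small* if $|H(s)|<T$, and *large* otherwise.

### 4.1. The procedure $\mathcal{VOTE}$ and its correctness

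Let $X$ be a finite set of letters. The *masked configuration* of $(s,X)$ has state $q_s$ and history $H(s)\cup(U\cap X)$. Its assignment is $r_s$ with all letters outside $X$ made blank. Thus a letter in $X$ has the same kind as in the true configuration after $s$. A letter outside $X$ is old if it is in $H(s)$, and new otherwise.

Let $G(s,X,v)\in\{0,1\}$ say whether $A$ accepts $v$ from the masked configuration. When $X$ is listed in some order, we also regard it as an assignment.

**LEMMA 4.1.**

(a) *If $X\cap[v]=Y\cap[v]$, then $G(s,X,v)=G(s,Y,v)$. If $[v]\subseteq X$, then $G(s,X,v)=L(sv)$.*

(b) *If $a\in X$, then $G(s,X,av)=G(sa,X,v)$.*

(c) *Suppose $G(s,X,v)\ne G(s,X\cup\{a\},v)$. If $a\in H(s)$, then $a\in[r_s]$. If $a\notin H(s)$, then $a\in U$.*

(d) *Let $X\subseteq H(s)$ be a list. Then $G(s,X,v)$ is determined by the pattern of $v$ with respect to $(X,H(s))$, the state $q_s$, and the map sending each register of $A$ to the position of its content in $X$, or to "none".*

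PROOF. Parts (a) and (d) follow from the description of the kinds above and Proposition 2.3. In (b), the true and masked configurations take the same transition on $a$, and the update commutes with masking because $a\in X$. In (c), if the conclusion fails, the two masked configurations are identical. □

The procedure $\mathcal{VOTE}$ computes $G$ from membership queries.

**LEMMA 4.2.** *Suppose that $v$ contains $h$ distinct letters of $H(s)\setminus X$ and that $|H(s)\setminus X|\ge ph$. Then $G(s,X,v)$ can be computed with $p$ membership queries.*

PROOF. Choose injections $\varphi_1,\dots,\varphi_p$ on $[v]$ as follows. Each fixes the letters in $X$, maps letters of $H(s)\setminus X$ into $H(s)\setminus X$, and maps all other letters outside $H(s)\cup X$. The sets $\varphi_i([v]\setminus X)$ are pairwise disjoint. The assumption makes this choice possible. The procedure returns the majority of the values $L(s\,\varphi_i(v))$.

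At most $2k$ of these sets meet $[r_s]\cup U$. For every other $i$, the pattern of $\varphi_i(v)$ in the true configuration equals the pattern of $v$ in the masked one. By Proposition 2.3, at least $2k+1$ of the $4k+1$ answers equal $G(s,X,v)$. □

### 4.2. The procedure $\mathcal{THIN}$ and its correctness

We first describe the hypotheses. A *view* is a pair $P=(s,X)$, with $X$ a list of distinct letters, of one of two forms:

* $s$ is small and $X$ lists $H(s)$; or
* $s$ is large and $X\subseteq[r_s]\cap H(s)$, so that $|X|\le k$.

The *shape* of a view records its form and $|X|$. There are at most $2T$ shapes.

A *test* for a shape is a pattern whose register kinds are among $1,\dots,|X|$. It has no old letters if the shape is small, and at most $p$ distinct old letters if the shape is large. For a test $e$, put $P(e)=G(s,X,v)$, where $v$ is any string with pattern $e$ with respect to $(X,H(s))$. Since $T-k\ge p^2$, such a string exists and Lemma 4.2 computes the value. By Lemma 4.1(d), the choice of $v$ does not matter.

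The learner keeps one discrimination tree for each shape. The leaves are views, and they are the states of the hypothesis $B$. A view sifted into an empty tree becomes its first leaf. The initial state is $(\varepsilon,D)$, with $D$ listed in any order, and the initial assignment is the same list. A state $(s,X)$ is final iff $s\in L$. Assignments are padded with blanks to length $T$.

At a state $(s,X)$, the possible kinds are $1,\dots,|X|$, new, and, if $s$ is large, old. For each of them the learner keeps:

* a *representative* letter $a$ of that kind with respect to $(X,H(s))$;
* a set $M\subseteq(X\cup\{a\})\cap[r_{sa}]$, initially empty.

The *successor* for this kind is the view $(sa,X')$. Here $X'$ lists $H(sa)=X\cup\{a\}$ if $sa$ is small, and lists $M$ otherwise. The transition leads to the leaf to which the successor sifts. Its update is the one that turns $X$ into $X'$ on input $a$. Transitions for the remaining kinds are arbitrary.

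By induction on a string $x$, the history of $B$ after $x$ is $H(x)$, and its state is small iff $x$ is small. In that case its registers hold exactly $H(x)$. Otherwise they hold at most $k$ letters.

The procedure $\mathcal{THIN}$ rewrites a counterexample so that all its suffixes give tests.

**LEMMA 4.3.** *With $O(km)$ membership queries, a counterexample to $B$ can be changed into a counterexample $w$ of the same length with the following property: whenever $w=xv$ and $x$ is large, $v$ contains at most $p$ distinct letters of $H(x)$.*

PROOF. If no prefix is large, there is nothing to do. Otherwise let $x_0$ be the shortest large prefix, and fix $W\subseteq H(x_0)$ with $|W|=2k+1$.

Scan the positions after $x_0$ from left to right. Write the current string as $xav$, with $a$ at the scanned position. If $a\in H(x)\setminus W$, query $x\,(a\,b)(av)$ for each $b\in W$. If one of these strings is a counterexample, continue with it in place of the current string.

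Suppose that neither $A$ nor $B$ stores $a$ after $x$. Together they store at most $2k$ letters, so some $b\in W$ is also stored by neither. Both histories contain $a$ and $b$, so $(a\,b)$ fixes both configurations. In this case the replacement succeeds.

Now let $w=xv$ be the final string, with $x$ large, and let $a\in H(x)\setminus W$ occur in $v$. Consider its first occurrence in $v$. No replacement succeeded at that position, and later steps changed only later positions. Hence $A$ or $B$ stores $a$ just before this occurrence. An unstored letter becomes stored only when it is read, so the same automaton already stores $a$ after $x$. There are at most $2k$ such letters, and $2k+|W|=p$. □

### 4.3. The algorithm $\mathcal{HIST}$ and its correctness

**LEMMA 4.4.** *From a counterexample to $B$, using $O(km+k^2)$ membership queries, we can find one of the following:*

(i) *a letter of $U\setminus D$;*

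(ii) *a transition of kind old or new, at a state $(s,X)$, whose representative lies in $[r_s]\cup U$;*

(iii) *a transition at a state $(s,X)$, with representative $a$ and large successor, together with a letter of $(X\cup\{a\})\setminus M$ that lies in $[r_{sa}]$;*

(iv) *a test separating the successor of some transition from the leaf to which it sifts.*

PROOF. Let $w$ be given by Lemma 4.3. Let $P_j$ be the state of $B$ after $j$ letters of $w$, and let $e_j$ be the pattern of the remaining suffix in the configuration of $B$ at that time. If $P_j$ is small, $e_j$ has no old letters. If $P_j$ is large, it has at most $p$. So $e_j$ is a test for the shape of $P_j$, and we can compute $\alpha_j=P_j(e_j)$. Note that $\alpha_0=G(\varepsilon,D,w)$ and that $\alpha_{|w|}$ is the answer of $B$ on $w$.

Suppose $\alpha_0\ne L(w)$. By Lemma 4.1(a), $L(w)=G(\varepsilon,D\cup[w],w)$. Starting from $Y=D$, add the letters of $[w]\setminus D$ one at a time, and compute each $G(\varepsilon,Y,w)$ by Lemma 4.2 with $h=0$. Some letter changes the value, and Lemma 4.1(c) gives (i).

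Otherwise $\alpha_0\ne\alpha_{|w|}$, and we find $j$ with $\alpha_j\ne\alpha_{j+1}$. Write $P_j=(s,X)$. Let the transition taken at this step have representative $a$, set $M$, and successor $P'=(sa,X')$. Choose $v$ so that $av$ has pattern $e_j$ with respect to $(X,H(s))$. By Proposition 2.3 applied to $B$, the string $v$ has pattern $e_{j+1}$ with respect to $(X',H(sa))$. Consider the four values
$$
\begin{aligned}
g_1&=G(s,X,av)=\alpha_j,\\
g_2&=G(s,X\cup\{a\},av)=G(sa,X\cup\{a\},v),\\
g_3&=G(sa,X',v)=P'(e_{j+1}),\\
g_4&=P_{j+1}(e_{j+1})=\alpha_{j+1}.
\end{aligned}
$$
The second line uses Lemma 4.1(b). Lemma 4.2 computes $g_2$ from its first expression, since either $h=0$, or $h\le p$ and at least $T-k-1\ge p^2$ old letters are available. We can compute $g_3$ because $P'$ has the shape of $P_{j+1}$. As $g_1\ne g_4$, two consecutive values differ.

If $g_1\ne g_2$, then $a\notin X$, and Lemma 4.1(c) gives (ii). If $g_3\ne g_4$, we have (iv).

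Suppose $g_2\ne g_3$. Then $X'$ does not list $X\cup\{a\}$, so $sa$ is large and $X'$ lists $M$. The string $v$ contains at most $p$ distinct letters of $H(sa)\setminus M$. Starting from $Y=M$, add one at a time those that belong to $X\cup\{a\}$. By Lemma 4.1(a), the value $G(sa,Y,v)$ passes from $g_3$ to $g_2$. Each intermediate value is computable by Lemma 4.2, since $|H(sa)\setminus Y|\ge T-k-p\ge p^2$. By Lemma 4.1(c), a letter that changes the value lies in $[r_{sa}]$. This is (iii). □

```
Let D := ∅ and start with the state (ε, D).
Repeat (one round)
  Complete B by sifting all successors; ask an equivalence query.
  Apply Lemma 4.4 and act on its outcome:
  (i)   Add the letter to D, discard all trees, restart from (ε, D).
  (ii)  Give the transition a representative it has not had before,
        and let M := ∅.
  (iii) Add the letter to M.
  (iv)  Split the leaf, making the successor a new state.
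```
Figure 3: Algorithm $\mathcal{HIST}$ for a known $k$

These actions preserve $D\subseteq U$ and $M\subseteq[r_{sa}]$. States are removed only at a restart.

**LEMMA 4.5.** *The algorithm $\mathcal{HIST}$ succeeds within $R'=2(k+1)\,n\,T^{k+3}$ rounds.*

PROOF. Outcome (i) occurs at most $k$ times. Consider a period with $D$ fixed.

Two leaves of one tree differ on a test. By Lemma 4.1(d), they differ in the target state or in the map from registers to positions. Since $|X|+1\le T$, a tree has at most $nT^k$ leaves. Thus $B$ has at most $S=2nT^{k+1}$ states, and outcome (iv) occurs at most $S-1$ times.

Each state has at most $T$ possible kinds. For one transition, outcome (ii) occurs at most $2k$ times, because $|[r_s]\cup U|\le2k$. An untried representative always exists: a large state has at least $T-k>2k$ old letters, and there are infinitely many new ones. For one representative, outcome (iii) occurs at most $k$ times. So a transition is revised at most $2k+k(2k+1)<T$ times.

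A period therefore has at most $(S-1)+ST(T-1)+1\le ST^2$ rounds, and there are at most $k+1$ periods. □

**THEOREM 4.6.** *DFMAs with history are exactly learnable via membership and equivalence queries, with hypotheses from the same class and with no prior information about the target. For a target with $n$ states and $k$ registers, the learner asks at most $(2k)^{O(k)}n$ equivalence queries and $(2k)^{O(k)}n(n+m)$ membership queries. Its running time is $(2k)^{O(k)}(n+m)^{O(1)}$.*

PROOF. For each $\kappa\ge1$, run a copy of $\mathcal{HIST}$ with $\kappa$ in place of $k$. At time steps $1,2,3,\dots$, copy $\kappa$ performs one round whenever the step is divisible by $2^\kappa$. Each copy takes the results of its votes as the values of $G$. A copy is dropped if one of its instructions cannot be carried out, or if $D$ or some set $M$ exceeds $\kappa$ letters. We halt when any hypothesis is confirmed, so a copy with a wrong value of $\kappa$ cannot cause a wrong output.

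The cost of a round does not depend on $\kappa$ being right. In its $i$-th round, copy $\kappa$ has at most $i+O(\kappa^2)$ states, and this number also bounds the lengths of their strings and the depths of the trees. Tests have length at most $m$. The round sifts $O(\kappa^4)$ new or revised successors, evaluates one further test for each transition into a split leaf, and analyzes one counterexample. So it uses $(2\kappa)^{O(1)}(i+m)$ membership queries and time polynomial in $\kappa$, $i$ and $m$.

By Lemma 4.5, copy $k$ succeeds by step
$$\tau=2^kR'=2^{k+1}(k+1)(4k+2)^{2k+6}\,n.$$
Up to that step, the number of equivalence queries is at most $\sum_{\kappa\ge1}\tau2^{-\kappa}=\tau$. The number of membership queries is at most
$$\sum_{\kappa\ge1}\tau2^{-\kappa}(2\kappa)^{O(1)}(\tau+m)=O(\tau(\tau+m)).$$
The same summation bounds the time by a polynomial in $\tau$ and $m$. □

Fresh-register automata are often defined over pairs of a letter and a label from a known finite set. The proof covers this version too. Renamings leave labels unchanged, patterns record them, and each state has one transition for each label and kind. The bound $R'$ is multiplied by the number of labels, and the other bounds grow polynomially in it.

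## 5. Concluding remarks

We have answered Sakamoto's question for the whole class of DFMAs, at a cost polynomial in the number of read-only registers. We have also shown that, for a fixed number of registers, polynomial-time learning remains possible when the target consults the unbounded set of all letters read so far.

Three questions remain. First, Theorem 4.6 is exponential in the total number of registers, whereas Theorem 3.6 is exponential only in the number of writable ones. We do not know whether the sharper bound holds with history. Second, $\mathcal{THIN}$ asks a number of queries linear in $m$, while Proposition 3.7 forces only a logarithmic number. Third, our votes rely on the learner seeing which input letters have entered the history. They do not apply as they stand to automata that record letters selectively or clear their history.
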